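# Mixing rates needed to generate a prescribed Gaussian noise by ψ-mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Canonical von Mises statistics of rapidly ψ-mixing observations converge to multiple integrals with respect to a nonorthogonal Gaussian noise. We prescribe the noise and ask how fast the observations can mix. For every regular rate $r$, in particular for every power $n^{-\theta}$, we describe all finite-dimensional limits of empirical processes of stationary uniform sequences with $\psi(n)\le Cr(n)$ for all $n\ge1$. The description changes its form at $\theta=1/2$ and $\theta=1$.

As consequences, we determine all noises that occur in the limit theorem of Borisov and Bystrov, and show that the best rate for the mixed fractional bridge of index $H\in(3/4,1)$ is $n^{3-4H}$.

## 1. Gaussian noises generated at a given mixing rate.

### *1.1. The problem and the main result.*

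Let $\{X_i;\ i\in\mathbb Z\}$ be a stationary sequence of random variables uniformly distributed on $[0,1]$. All random sequences of observations below are of this kind. Put

$$\psi(n):=\sup\Big|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\Big|,\qquad n\ge1,$$

where $A\in\sigma(X_i;\,i\le0)$ and $B\in\sigma(X_i;\,i\ge n)$ have positive probabilities. Let $\mathcal H$ be the space of functions in $L_2[0,1]$ with zero integral, and put $S_n(f):=n^{-1/2}\sum_{i=1}^nf(X_i)$ for $f\in\mathcal H$. We say that the sequence *generates* a process $Y$ if the finite-dimensional distributions of the empirical process $S_n(1_{[0,t]}-t)$ converge to those of $Y$.

A *kernel* is a symmetric function in $L_2([0,1]^2)$, identified with its integral operator. It is *canonical* if it annihilates constants. If $b$ is canonical and $I+b\ge0$, we denote by $Y_b$ the centered Gaussian process with

$$\mathbf EY_b(t)Y_b(s)=\min(t,s)-ts+\int_0^t\!\!\int_0^s b(x,y)\,dx\,dy.\tag{1}$$

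Borisov and Bystrov [3] call such covariances *of mixed type*. They proved that, under the condition

$$\sum_{k\ge1}\psi(k)k^{2d-2}<\infty,\tag{2}$$

canonical von Mises statistics of order $d$, square integrable on the cube and its diagonals, converge to multiple integrals with respect to the noise $dY_b$. Here $b=\sum_{k\ge1}\bar p_k$, where $\bar p_k(t,s):=p_k(t,s)+p_k(s,t)-2$ and $p_k$ is the density of $(X_0,X_k)$.

We study the opposite question: *given the noise, how fast can a sequence that generates it mix?*

**Typical Examples** (justified in Section 1.2).

(i) Let $\xi$ be the sum of a Wiener process and an independent fractional Brownian motion of index $H\in(3/4,1)$. The bridge $\xi(t)-t\xi(1)$ can be generated with $\psi(n)\le Cn^{3-4H}$. It cannot be generated with $\psi(1)<\infty$ and $\psi(n)=o(n^{3-4H})$.

(ii) Let $W^0$ be a Brownian bridge, $\tau$ an independent standard normal variable, and $0<a<1/2$. The process $W^0(t)+\tau(t^{1-a}-t)$ can be generated with $\psi(n)\le Cn^{-\theta}$ iff $\theta\le1/2-a$.

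(iii) The bridge conditioned on $W^0(1/3)+W^0(2/3)=0$ can be generated under (2). The bridges conditioned on $W^0(1/2)=0$ or on $\int_0^1W^0(t)dt=0$ cannot.

The closest earlier work falls into four groups.

**I.** *Limits of empirical processes, U-statistics and von Mises statistics for a given dependent sequence*:
P. Billingsley, 1968 [2]; I. S. Borisov and A. A. Bystrov, 2006 [3]; I. S. Borisov and N. V. Volodko, 2008 [4]; M. Denker and M. Gordin, 2014 [7]; D. Giraudo, 2026 [9].

**II.** *Variances of sums under a logarithmic mixing rate*:
I. A. Ibragimov, 1975 [11]; R. C. Bradley, 1981 [5].

**III.** *Bounded variances, coboundaries and obstructions to mixing*:
V. P. Leonov, 1961 [14]; M. Aizenman, S. Goldstein and J. L. Lebowitz, 2001 [1].

**IV.** *Sequences with prescribed mixing rates*:
H. Kesten and G. L. O'Brien, 1976 [12].

In I and II the limit is derived from the sequence, and in IV the limit is not prescribed. Here the marginal law, the whole limit covariance and the rate are prescribed together.

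**Definition.** A canonical kernel $b$ is *admissible* if $I+b\ge0$ and the finite-dimensional space $K:=\ker(I+b)\subset\mathcal H$ has the following properties:

(A1) $K$ is spanned by bounded integer-valued functions;

(A2) if $g\in K$ takes its values in $c+\mathbb Z$ a.e., then $c\in\mathbb Z$.

Both properties hold if $K=\{0\}$. For a kernel $h$ and $L\ge1$, put $\|h\|_{\infty,2}:=\operatorname{ess\,sup}_t\|h(t,\cdot)\|_2$ and

$$\|h\|_{[L]}:=\max\big\{\|h\|_2,\ L^{-1/2}\|h\|_{\infty,2},\ L^{-1}\|h\|_\infty\big\}.$$

A positive nonincreasing function $r(n)$ is a *regular rate* if $r(n)\le Cr(2n)$ and $\sum_{j\ge0}r(2^jn)\le Cr(n)$ for all $n\ge1$. Every power $n^{-\theta}$, $\theta>0$, is regular. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Theorem 1.** *Let $r$ be a regular rate. A process $Y$ is generated by some sequence with $\sup_{n\ge1}\psi(n)/r(n)<\infty$ if and only if $Y\stackrel d=Y_b$, where $b$ is admissible and is a sum of kernels*

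$$b=\sum_{l\ge0}h_l,\qquad \|h_l\|_{[2^l]}\le Cr(2^l).\tag{3}$$

The theorem follows from two statements proved in Section 2.

**Proposition 1.** *A sequence with $\sum_{l\ge0}\psi(2^l)<\infty$ generates $Y_b$ for an admissible kernel $b=\sum_{l\ge0}h_l$ such that $\|h_l\|_{[2^l]}\le C\psi(\lceil2^{l-1}\rceil)$. If $\sum_{k\ge1}\psi(k)<\infty$, then $b$ is bounded.*

**Proposition 2.** *Let $b=\sum_{l\ge0}h_l$ be admissible, and let the numbers $a_l:=\|h_l\|_{[2^l]}$ be summable. Then $Y_b$ is generated by a sequence with*

$$\psi(n)\le C\Big(e^{-cn}+\sum_{l:\,2^l\ge cn}a_l\Big),\qquad n\ge1.\tag{4}$$

*Proof of Theorem 1.* Necessity follows from Proposition 1. Conversely, a regular rate is bounded below by a negative power of $n$, up to a constant, and satisfies $\sum_{2^l\ge cn}r(2^l)\le Cr(n)$. So (3) and (4) give $\psi(n)\le Cr(n)$. □

**Remark 1.** The hypothesis on $\psi$ in Theorem 1, like (2), includes $\psi(1)<\infty$. This is what forces (A1). Logarithmic rates are not regular, and for them the bounds in the two propositions do not match.

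**Remark 2.** Norms dual to $\|\cdot\|_{[L]}$ describe first absolute moments of canonical $U$-statistics of independent observations; see Klass and Nowicki [13] and Giné, Latała and Zinn [8]. We prove the estimate of this kind that we need within Lemma 3.

### *1.2. Analysis of particular rates.*

**Power rates.** We write $|\cdot|$ for Lebesgue measure and put

$$m(x):=|\{(t,s):|b(t,s)|>x\}|,\qquad m_1(x):=|\{t:\|b(t,\cdot)\|_2>x\}|,$$

$$m_2(x):=\operatorname{ess\,sup}_t|\{s:|b(t,s)|>x\}|.$$

**Theorem 2.** *Let $b$ be admissible and let $\theta>0$, $\theta\ne1/2$. The process $Y_b$ is generated by a sequence with $\sup_{n\ge1}n^\theta\psi(n)<\infty$ if and only if the following holds as $x\to\infty$:*

(a) *for $\theta<1/2$: $m(x)=O(x^{-2/(1-\theta)})$ and $m_1(x)=O(x^{-2/(1-2\theta)})$;*

(b) *for $1/2<\theta<1$: $m(x)=O(x^{-2/(1-\theta)})$ and $m_2(x)=O(x^{-1/(1-\theta)})$;*

(c) *for $\theta=1$: $m_2(x)=O(e^{-cx})$ for some $c>0$;*

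(d) *for $\theta>1$: $m(x)$ vanishes eventually, i.e., $b$ is bounded.*

For $\theta=1/2$ we leave the criterion in the form (3).

*Proof.* With $L=2^l$, condition (3) reads

$$\|h_l\|_2\le CL^{-\theta},\qquad\|h_l\|_{\infty,2}\le CL^{1/2-\theta},\qquad\|h_l\|_\infty\le CL^{1-\theta}.\tag{5}$$

Case (d) is immediate; for sufficiency take $h_0=b$.

Assume (5), and put $b':=\sum_{j\le l}h_j$, $b'':=b-b'$. Let $A$ be a large constant. We apply Chebyshev's inequality to $b''$, using $\|b''\|_2\le CL^{-\theta}$ and, when $\theta>1/2$, also $\|b''\|_{\infty,2}\le CL^{1/2-\theta}$.

- If $\theta<1$, then $|b'|\le AL^{1-\theta}$, so $m(2AL^{1-\theta})\le CL^{-2}$. If also $\theta>1/2$, then $m_2(2AL^{1-\theta})\le C/L$.
- If $\theta<1/2$, then $\|b'\|_{\infty,2}\le AL^{1/2-\theta}$, so $m_1(2AL^{1/2-\theta})\le C/L$.
- If $\theta=1$, then $|b'|\le A(l+1)$, so $m_2(A(l+1)+1)\le C/L$.

This proves necessity.

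For sufficiency in (b), assign to $(t,s)$ the least $l\ge0$ with $|b(t,s)|\le L^{1-\theta}$. Let $h_l$ equal $b$ at the points assigned to $l$, and zero elsewhere. For $l\ge1$ these points form a set of measure $O(L^{-2})$ with sections of measure $O(1/L)$. This gives (5).

In (a), take the least $l$ for which, in addition, $\|b(t,\cdot)\|_2$ and $\|b(s,\cdot)\|_2$ are at most $L^{1/2-\theta}$. The last two bounds in (5) are then clear. For $l\ge1$, a point assigned to $l$ either satisfies $|b|>(L/2)^{1-\theta}$ or lies in a row or column of $b$ with norm in $((L/2)^{1/2-\theta},L^{1/2-\theta}]$. Hence

$$\|h_l\|_2^2\le CL^{2-2\theta}L^{-2}+CL^{1-2\theta}L^{-1}\le CL^{-2\theta}.$$

In (c), take $h_l:=\operatorname{sign}(b)\min\{A,(|b|-Al)_+\}$, where $e^{-cA}\le1/4$. □

**Summable rates.** The class of noises in [3, Theorem 2] turns out not to depend on $d$.

**Theorem 3.** *Fix $d\ge1$. The following statements about a process $Y$ are equivalent:*

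(a) *$Y$ is generated by a sequence with $\psi(n)\le Ce^{-cn}$ for all $n\ge1$;*

(b) *$Y$ is generated by a sequence satisfying (2);*

(c) *$Y$ is generated by a sequence with $\sum_{k\ge1}\psi(k)<\infty$;*

(d) *$Y\stackrel d=Y_b$ for a bounded admissible kernel $b$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c). Proposition 1 gives (d) from (c). Proposition 2 with $h_0=b$ gives (a) from (d). □

**The examples.** In (i), $K=\{0\}$, and $b$ differs from $H(2H-1)|t-s|^{2H-2}$ by a bounded function. Its restrictions to the strips $4^{-l-1}<|t-s|\le4^{-l}$ satisfy (5) with $\theta=4H-3$. If $\psi(1)<\infty$ and $\psi(n)=o(n^{-\theta})$, then Proposition 1 and the splitting $b=b'+b''$ give $m(L^{1-\theta})=o(L^{-2})$. But $m(L^{1-\theta})$ is of exact order $L^{-2}$. Note that the exponent vanishes at $H=3/4$, which is Cheridito's threshold [6] for equivalence of $\xi$ to a Wiener process.

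In (ii), $b=g\otimes g$ with $g(t)=(1-a)t^{-a}-1$. Thus $m_1(x)\asymp x^{-1/a}$ and $m(x)=O(x^{-1/a}\log x)$, and Theorem 2(a) applies.

In (iii), $b=-g\otimes g/\|g\|_2^2$ and $K=\mathbb Rg$. The function $g=1_{[0,1/3]}-1_{(2/3,1]}$ gives an admissible kernel. The function $1_{[0,1/2]}-1/2$ violates (A2), and $t-1/2$ violates (A1).

## 2. Proofs of the propositions.

We use two theorems of Ibragimov on a bounded centered stationary sequence.

- If it is $\varphi$-mixing and the variances of its sums tend to infinity, the standardized sums are asymptotically normal [10].
- If its maximal correlation coefficients satisfy $\sum_l\rho(2^l)<\infty$, it has a continuous spectral density [11]. In particular, the variance of the $n$-th sum divided by $n$ converges.

Both $\varphi$ and $\rho$ are bounded by $\psi$. By the first theorem and the Cramér–Wold device, a ψ-mixing sequence generates $Y_b$ as soon as

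$$\mathbf ES_n(f)^2\to\langle(I+b)f,f\rangle\quad\text{for all bounded }f\in\mathcal H.\tag{6}$$

### *2.1. From the sequence to the kernel.*

*Proof of Proposition 1.* The joint law of two blocks of observations at distance at least $k$ has a density with respect to the product of their laws, and this density differs from 1 by at most $\psi(k)$. In particular, $|p_k-1|\le\psi(k)$. For integrable functions $\xi$ and $\eta$ of the two blocks,

$$|\operatorname{Cov}(\xi,\eta)|\le\psi(k)\mathbf E|\xi|\,\mathbf E|\eta|.\tag{7}$$

S t e p I. *Variances.* The facts in this step are known [5, 11]; we include the short argument. Let $f\in\mathcal H$, $\|f\|_2=1$, and let $s_n$ be the $L_2$-norm of $\sum_{i=1}^nf(X_i)$. Shifting the second half of a sum of length $2n$ by $k$ and using (7), we get

$$\sqrt{2(1-\psi(k))_+}\;s_n-2k\le s_{2n}\le\sqrt{2(1+\psi(k))}\;s_n+2k.\tag{8}$$

Take $n=2^l$ and $k=2^{\lfloor l/3\rfloor}$. The upper bound shows that $x_l:=2^{-l/2}s_{2^l}$ is bounded uniformly in $f$. Binary expansion of $n$ then gives

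$$\mathbf ES_n(f)^2\le C\|f\|_2^2,\qquad f\in\mathcal H.\tag{9}$$

Suppose that $x_l\to0$. For large $l$ the lower bound gives $x_l\le(1-\psi(2^{\lfloor l/3\rfloor}))^{-1/2}(x_{l+1}+2^{1-l/6})$. Iteration yields $s_{2^l}\le C2^{l/3}$. Now fix $k$ so that $\lambda:=\sqrt{2(1-\psi(k))}>2^{1/3}$. By (8),

$$s_n\le C+\lambda^{-j}s_{2^jn}\le C+\lambda^{-j}ns_{2^j}.$$

Letting $j\to\infty$, we conclude that

$$x_l\to0\quad\text{implies}\quad\sup_ns_n<\infty.\tag{10}$$

S t e p II. *The series.* Let $\Delta$ and $\Delta'$ be integer intervals of length $L$ with $\min\Delta'-\max\Delta\ge k$. Put $w:=\sum_{i\in\Delta,\,j\in\Delta'}(p_{j-i}-1)$. This function has zero integral in each variable. We claim that

$$\|w\|_2\le C\psi(k)L,\qquad\|w\|_{\infty,2}\le C\psi(k)L^{3/2},\qquad\|w\|_\infty\le\psi(k)L^2,\tag{11}$$

and that the same holds for the transpose of $w$.

The last bound is clear. For the first, let $F$ be bounded with zero integral in each variable. Then $\langle w,F\rangle=\mathbf E\sum F(X_i,X_j)$. Under the product of the laws of the blocks, this sum has mean zero. By (9), applied in each variable, its second moment under that product is at most $CL^2\|F\|_2^2$. Hence $|\langle w,F\rangle|\le C\psi(k)L\|F\|_2$, and we take $F=w$.

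For bounded $f$ and $g\in\mathcal H$, (7) and (9) give $|\langle w,f\otimes g\rangle|\le C\psi(k)L^{3/2}\|f\|_1\|g\|_2$. Letting $g$ run over a countable dense set proves the second bound. The transpose is treated in the same way.

For all $f\in\mathcal H$ we have $\mathbf ES_n(f)^2=\langle(I+b_n)f,f\rangle$, where $b_n:=n^{-1}\sum_{1\le i<j\le n}\bar p_{j-i}$. Put $B_{-1}:=\emptyset$ and

$$B_l:=\{(i,j):-2^l<i\le0<j\le2^l\},\qquad h_l:=2^{-l}\sum_{(i,j)\in B_l\setminus B_{l-1}}\bar p_{j-i}.$$

Thus $h_0=\bar p_1$. For $l\ge1$, the set $B_l\setminus B_{l-1}$ consists of three squares to which (11) applies with $L=k=2^{l-1}$. This gives the required bound on $\|h_l\|_{[2^l]}$.

By stationarity, $b_{2^{j+1}}-b_{2^j}=2^{-j-1}\sum_{l\le j}2^lh_l$. Therefore

$$b_{2^j}=\sum_{l<j}(1-2^{l-j})h_l\longrightarrow b:=\sum_{l\ge0}h_l\quad\text{in }L_2.$$

So $b$ is canonical and $I+b\ge0$. The second theorem of Ibragimov extends the convergence of variances to all $n$, which proves (6). Finally, $|b|\le2\sum_k\psi(k)$, since the same is true of each $b_n$.

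S t e p III. *Admissibility.* Let $g\in K$, and let $T$ be the shift. By (10), the sums of $g(X_i)$ are bounded in $L_2$. We use the usual construction of a coboundary (cf. [14]). Take weak limit points $W^+$ and $W^-$ of

$$\frac1N\sum_{n=1}^N\sum_{i=1}^ng(X_i)\qquad\text{and}\qquad-\frac1N\sum_{n=1}^N\sum_{i=1-n}^0g(X_i).$$

Both are centered solutions of $g(X_1)=W-W\circ T$. By ergodicity, $W^+=W^-=:W$. Thus $W$ is, up to null sets, a function both of $\{X_i;\,i\le0\}$ and of $\{X_i;\,i\ge1\}$. Every event $A\in\sigma(W)$ therefore satisfies $\mathbf P(A)\le(1+\psi(1))\mathbf P(A)^2$. It follows that $W$ takes finitely many values.

Let $w_1,\dots,w_k$ be a $\mathbb Z$-basis of the group generated by these values. Write $W=\sum W_jw_j$ and $g=\sum g_jw_j$, with bounded integer-valued $W_j$ and $g_j$. Then $g_j(X_1)=W_j-W_j\circ T$. Hence $g_j\in\mathcal H$ and $\langle(I+b)g_j,g_j\rangle=0$, so $g_j\in K$. This proves (A1).

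If $g$ takes its values in $c+\mathbb Z$, then $e^{2\pi iW}$ is an eigenfunction of $T$ with eigenvalue $e^{-2\pi ic}$; this is the mechanism of [1]. Since $T$ is mixing, $c\in\mathbb Z$. This proves (A2). □

### *2.2. From the kernel to the sequence.*

*Proof of Proposition 2.* We first build independent blocks whose covariance is close to $I+b$ and has the correct null space. We then remove the error, one scale at a time, by making neighboring groups of blocks slightly dependent.

A *word* of length $n$ is a law $Q$ of a vector $Z=(z_1,\dots,z_n)$ with uniform marginals such that $Z(g)=0$ a.s. for every $g\in K$. Here $Z(f):=\sum_if(z_i)$. Put $\Gamma_Q(f):=\mathbf EZ(f)^2$ for $f\in\mathcal H$.

By a *partition* we mean a finite partition of $[0,1]$ into measurable cells of positive measure on which all functions of $K$ are constant. Such partitions exist by (A1). Step functions and step kernels refer to the partition in use.

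S t e p I. *Finite words.*

**Lemma 1.** *Let $\beta$ be a canonical step kernel with $I+\beta\ge0$ and $(I+\beta)K=0$. For every large $n$ there is an exchangeable word $Q$ of length $n$, with density constant on products of cells, such that*

$$\Gamma_Q(f)=n\langle(I+\beta_n)f,f\rangle,\qquad\mathbf E(Z(f)\mid z_1)=((I+\beta_n)f)(z_1),\qquad f\in\mathcal H.\tag{12}$$

*Here $\beta_n$ are canonical step kernels converging uniformly to $\beta$.*

*Proof.* Let $A_1,\dots,A_\ell$ be the cells and $p$ the vector of their measures. Identify a step function with its vector of values. Let $E\subset\mathbb R^\ell$ be the orthogonal complement, for the usual dot product, of the constants and $K$. By (A1), $E$ has a basis of integer vectors $v_j$.

Consequently, the group $\mathbb Z^\ell+E$ is closed, and it contains $p$ iff $y\cdot p\in\mathbb Z$ for all $y\in\mathbb Z^\ell\cap E^\perp$. Such a $y$ is an integer-valued function $y_0+g$, with $y_0$ constant and $g\in K$. Then $y\cdot p=y_0$, which is an integer by (A2). So there is a vector $z^0\in\mathbb Z^\ell\cap(p+E)$.

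Choose a bounded centered random vector $\zeta$ such that $\mathbf E(\zeta\cdot f)^2=\langle(I+\beta)f^0,f^0\rangle$ for step functions $f$, where $f^0:=f-\int f$. A linear image of a vector of random signs will do. Then $\zeta\in E$ a.s. Write

$$np+\sqrt n\,\zeta=nz^0+\sum_jx_jv_j,$$

and round each $x_j$ at random to a neighboring integer, without conditional bias. We obtain an integer vector $\nu\in np+E$ with $\mathbf E\nu=np$ and $\operatorname{Cov}\nu=n\operatorname{Cov}\zeta+O(1)$. For large $n$ its coordinates are nonnegative.

Draw $\nu_i$ independent uniform points from each $A_i$, and list all $n$ points in uniformly random order. This is a word. If $\pi_n$ is the density of $(z_1,z_2)$, then (12) holds with $\beta_n:=(n-1)(\pi_n-1)$. For centered step functions, $Z(f)=\nu\cdot f$, so $\langle\beta_nf,f\rangle\to\langle\beta f,f\rangle$. Hence $\beta_n\to\beta$. □

Let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto $\mathcal H_1:=\mathcal H\ominus K$. Apply Lemma 1 to the partition generated by $K$, with $-\beta$ equal to the projection onto $K$. Fix a length $n_0$ so large that $M:=I+\beta_{n_0}$ satisfies $1/2\le M\le2$ on $\mathcal H_1$. By (12), $MK=0$. We call the resulting word the *reference word*.

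Let $D$ be the inverse of $M$ on $\mathcal H_1$, extended by zero on $\mathcal H_1^\perp$. Both $D-I$ and $\Pi-I$ have bounded step kernels. Therefore, uniformly in $L$,

$$\|DhD\|_{[L]}+\|\Pi h\Pi\|_{[L]}\le C\|h\|_{[L]}.\tag{13}$$

S t e p II. *Joining two words.* Call a word *$(\kappa,L)$-rich* if $Z$ can be coupled with independent uniform variables $U_1,\dots,U_L$ so that

$$\mathbf E(Z(f)\mid U_1,\dots,U_L)=\kappa\sum_{i\le L}(Mf)(U_i),\qquad f\in\mathcal H.$$

By (12), the reference word is $(1,1)$-rich.

**Lemma 2.** *Let $Q$ be $(\kappa,L)$-rich.*

(a) *If $Q'$ is $(\kappa,L')$-rich, then $Q\otimes Q'$ is $(\kappa,L+L')$-rich.*

(b) *A word $\widetilde Q\ge(1-\delta)Q$, where $0\le\delta<1$, is $((1-\delta)\kappa,L)$-rich.*

(c) *The word $Q$ remains rich if $\kappa>0$ or $L$ is decreased.*

*Proof.* Part (a) is immediate. In (b), write $\widetilde Q=(1-\delta)Q+\delta Q^\sharp$, where $Q^\sharp$ has uniform marginals. With probability $\delta$, independently of everything else, replace $Z$ by an independent vector with law $Q^\sharp$. This multiplies the conditional expectation by $1-\delta$. For (c), use (b) with $\widetilde Q=Q$, or condition on fewer variables. □

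**Lemma 3.** *There is a constant $C_0$, depending only on $K$ and $M$, with the following property. Let $Q$ and $Q'$ be $(1/2,L)$-rich, and let $h=\Pi h\Pi$ be a bounded kernel. Then there is a function $u(z,z')$, centered in each variable under $Q\otimes Q'$, such that*

$$|u|\le C_0\|h\|_{[L]},\qquad\mathbf E_{Q\otimes Q'}\big[u\,Z(f)Z'(f)\big]=L\langle hf,f\rangle,\quad f\in\mathcal H.$$

*Proof.* We may assume $h\ne0$. Let $F$ be a finite sum of products $f\otimes g$ with $f,g\in\mathcal H$. Put $\Lambda(F):=\sum_{i,j}F(z_i,z'_j)$ and $G:=(M\otimes M)F$. Take independent couplings $(Z,U)$ and $(Z',U')$ as in the definition of richness, and write $G_{ij}:=G(U_i,U'_j)$. Conditioning on $U,U'$ and then symmetrizing in each index gives

$$\mathbf E|\Lambda(F)|\ge\frac14\mathbf E\Big|\sum_{i,j\le L}G_{ij}\Big|\ge\frac1{16}\mathbf E\Big|\sum_{i,j\le L}\varepsilon_i\varepsilon'_jG_{ij}\Big|\ge\frac1{48}\mathbf E\Big(\sum_{i,j\le L}G_{ij}^2\Big)^{1/2}.\tag{14}$$

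Here $\varepsilon_i,\varepsilon'_j$ are independent signs. The last step follows from Hölder's inequality, since the fourth moment of a bilinear form in these signs is at most nine times its squared variance.

Put $w:=DhD$, so that $\langle h,F\rangle=\langle w,G\rangle$. Let $w_{ij}:=w(U_i,U'_j)$ and $\Sigma:=\sum_{i,j\le L}w_{ij}^2$. For each pair $(i,j)$,

$$\mathbf E(\Sigma\mid U_i,U'_j)\le\|w\|_\infty^2+2L\|w\|_{\infty,2}^2+L^2\|w\|_2^2\le4L^2\|w\|_{[L]}^2.$$

The Cauchy–Bunyakovskii inequality and the conditional Jensen inequality give, with the convention $0/0=0$,

$$\mathbf E\Big(\sum G_{ij}^2\Big)^{1/2}\ge\sum_{i,j\le L}\mathbf E\frac{|G_{ij}w_{ij}|}{\sqrt\Sigma}\ge\frac{L|\langle w,G\rangle|}{2\|w\|_{[L]}}.$$

Together with (14), this yields $L|\langle h,F\rangle|\le96\|w\|_{[L]}\mathbf E|\Lambda(F)|$.

So $\Lambda(F)\mapsto L\langle h,F\rangle$ is a well-defined bounded functional on a subspace of $L_1(Q\otimes Q')$. By the Hahn–Banach theorem it is represented by a function bounded by $96\|w\|_{[L]}$. Each $\Lambda(F)$ is centered in both variables. We may therefore center the representing function in both variables, at the cost of a factor 4. Now apply (13). □

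If $|u|\le1$, then $(1+u)Q\otimes Q'$ is a word whose two parts still have the laws $Q$ and $Q'$. Its quadratic form is

$$\Gamma_Q(f)+\Gamma_{Q'}(f)+2L\langle hf,f\rangle.\tag{15}$$

S t e p III. *Tiles.* Since $b$ is compact, $I+b\ge\gamma$ on $\mathcal H_1$ for some $\gamma\in(0,1]$. Fix an integer $q\ge2/\gamma$, and put

$$C_1:=32qn_0C_0,\qquad\eta:=1/(4C_1).$$

These constants do not depend on the choices that follow.

Choose a partition $\mathcal A$ such that the average $b_{\mathcal A}$ of $b$ over products of cells satisfies $\|b-b_{\mathcal A}\|_2<\eta/2$. Averaging over cells fixes $K$ and preserves $\mathcal H_1$. Moreover,

$$\langle(I+b_{\mathcal A})f,f\rangle=\|f-f_{\mathcal A}\|_2^2+\langle(I+b)f_{\mathcal A},f_{\mathcal A}\rangle.$$

Thus $I+b_{\mathcal A}$ vanishes on $K$ and is at least $\gamma$ on $\mathcal H_1$. So Lemma 1 applies to the kernel $\beta$ defined by

$$I+\beta=\frac{q(I+b_{\mathcal A})-M}{q-1}.$$

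Let $k=2^m$ be large, and put $N:=qkn_0$. Define two *tile words* $Q_0$ and $Q_1$, of lengths $N$ and $N+1$. Each consists of $k$ independent reference words followed by an independent word of the remaining length, given by Lemma 1 for this $\beta$. Both tile words are $(1,k)$-rich, and

$$\frac{\Gamma_{Q_0}(f)+\Gamma_{Q_1}(f)}{2N+1}=\langle(I+b^*)f,f\rangle,\tag{16}$$

where $b^*$ is a canonical step kernel with $(I+b^*)K=0$. As $k\to\infty$, $b^*\to b_{\mathcal A}$. Fix $k$ so that $\|b-b^*\|_2<\eta$.

Notice that $b-b^*=\Pi(b-b^*)\Pi$. For an integer $j_0$, put $\widetilde h_j:=0$ for $j<j_0$, and

$$\widetilde h_{j_0}:=\Pi\Big(\sum_{l\le j_0+m}h_l-b^*\Big)\Pi,\qquad\widetilde h_j:=\Pi h_{j+m}\Pi\quad(j>j_0).$$

Let $\delta_j:=C_1\|\widetilde h_j\|_{[2^jk]}$. As $j_0\to\infty$, we have $\|\widetilde h_{j_0}\|_2\to\|b-b^*\|_2<\eta$. The other two terms in $\|\widetilde h_{j_0}\|_{[2^{j_0}k]}$ are at most

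$$C\sum_{l\le j_0+m}2^{(l-j_0-m)/2}a_l+o(1)=o(1).$$

Hence we can fix $j_0$ so that

$$b=b^*+\sum_{j\ge0}\widetilde h_j,\qquad\sum_{j\ge0}\delta_j\le\frac12,\qquad\delta_j\le Ca_{j+m}\quad(j>j_0).\tag{17}$$

S t e p IV. *A stationary hierarchy.* Divide $\mathbb Z$ into *tiles* by a stationary renewal process with equiprobable steps $N$ and $N+1$. Attach independent uniform marks to all sites, independently of the tiles. The boundary between two tiles receives the mark of the site to its left. The tiling and the marks form the *environment* $\omega$.

The length of the current tile and the position within it form a finite irreducible aperiodic Markov chain. So the environment is ψ-mixing at an exponential rate.

A *node* is a union of at least two consecutive tiles whose two end marks exceed the marks of all its inner boundaries. The largest inner mark cuts a node into two *halves*, each of which is a node or a tile. Two distinct nodes are either disjoint, or one lies in a half of the other. Almost surely every finite interval lies in a node. This is the Cartesian tree of the marks [15].

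Call a node *active of level $j\ge0$* if each half has at least $2^j$ and fewer than $2^{j+1}$ tiles. An active node strictly inside it has a smaller level. In particular, nodes of the same level are disjoint.

A given boundary cuts a node into halves of $x$ and $y$ tiles with probability $2/((x+y+1)(x+y)(x+y-1))$. Summing over the $4^j$ relevant pairs $(x,y)$, we find that the mean number $\lambda_j$ of level $j$ nodes per site satisfies

$$\lambda_j\ge\frac{2^{-j-5}}{N+1/2},\qquad\text{so that}\qquad2^{j+1}k\lambda_j\ge\frac1{32qn_0}.\tag{18}$$

Give each tile the tile word of its length. For a node $v$ with halves $v'$ and $v''$, define recursively

$$Q_v:=(1+u_v)\,Q_{v'}\otimes Q_{v''}.\tag{19}$$

If $v$ is not active, put $u_v:=0$. If it has level $j$, take $u_v$ from Lemma 3 with $L=2^jk$ and $h=\widetilde h_j/(2L\lambda_j)$. By (18), $|u_v|\le\delta_j$.

We must check that Lemma 3 applies. By Lemma 2 and induction, a node of $x$ tiles containing no active node of level above $j$ carries a $(\prod_{i\le j}(1-\delta_i),\,kx)$-rich word. The product is at least $1/2$ by (17). So both halves of a level $j$ node are $(1/2,2^jk)$-rich, as required.

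We choose $u_v$ once for each *shape* of $v$, that is, for each list of tile lengths and ordering of the inner marks. There are countably many shapes. The laws (19) are consistent and define a law $\mathbf P_\omega$ on $[0,1]^{\mathbb Z}$. It depends measurably on $\omega$ and commutes with shifts. Its average $\mathbf P$ over $\omega$ is the law of a stationary sequence $\{X_i\}$ with uniform marginals.

We shall also *switch off* some active nodes by replacing their functions $u_v$ with zero. We do so only in such a way that every active node inside a retained node is retained. Then (19) still defines consistent probability laws.

S t e p V. *The covariance.* Fix $f\in\mathcal H$ and $n$. Let $\sigma_j^2$, $j\ge-1$, be the variance of $\sum_{i=1}^nf(X_i)$ given $\omega$, when all levels above $j$ are switched off. For large $j$ it equals the variance under $\mathbf P_\omega$, because $[1,n]$ lies in a node. All the conditional means are zero.

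Passing from $j-1$ to $j$ joins the previously independent halves of each level $j$ node. These nodes remain independent of one another and of the remaining sites. Let $\xi'$ and $\xi''$ be the parts of the sum in the halves of such a node $v$. The variance changes by $2\mathbf Eu_v\xi'\xi''$, computed under the product law. In absolute value this is at most $\delta_j(\mathbf E\xi'^2+\mathbf E\xi''^2)$. Since $\sigma_{-1}^2\le(N+1)n\|f\|_2^2$, we obtain

$$|\sigma_j^2-\sigma_{j-1}^2|\le\delta_j\sigma_{j-1}^2\le C\delta_jn\|f\|_2^2.\tag{20}$$

By (15), each level $j$ node contained in $[1,n]$ contributes exactly $\langle\widetilde h_jf,f\rangle/\lambda_j$. For fixed $j$, the mean number of these nodes is $\lambda_jn+O(1)$. At most two further nodes of level $j$ meet $[1,n]$, and they contribute $O(1)$. Thus

$$n^{-1}\mathbf E(\sigma_j^2-\sigma_{j-1}^2)\to\langle\widetilde h_jf,f\rangle.$$

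Similarly, (16) gives $n^{-1}\mathbf E\sigma_{-1}^2\to\langle(I+b^*)f,f\rangle$. By (20) we may sum over $j$, and (17) yields (6).

S t e p VI. *The mixing rate.* Let $n\ge4(N+1)$, and let $j_n$ be the least $j\ge0$ with $2^{j+2}(N+1)>n/4$. Switch off the active nodes of level at least $j_n$ that contain $0$ or $n$. Denote the resulting laws by $\widetilde{\mathbf P}_\omega$ and $\widetilde{\mathbf P}$.

At most two factors have been removed at each level. Comparing densities on increasing nodes, and then averaging over $\omega$, we get

$$\prod_{j\ge j_n}(1-\delta_j)^2\,\widetilde{\mathbf P}\le\mathbf P\le\prod_{j\ge j_n}(1+\delta_j)^2\,\widetilde{\mathbf P}.\tag{21}$$

Almost surely each site lies in only finitely many retained active nodes. So $\widetilde{\mathbf P}_\omega$ is the product of the words of the maximal retained active nodes and of the remaining tiles. A retained active node or a tile that contains $0$ or $n$ has length at most $n/4$. Whether an interval is an active node, and its shape, are determined by the environment in the interval and at its ends.

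Consequently, for $A\in\sigma(X_i;\,i\le0)$ and $B\in\sigma(X_i;\,i\ge n)$,

$$\widetilde{\mathbf P}_\omega(A\cap B)=\widetilde{\mathbf P}_\omega(A)\,\widetilde{\mathbf P}_\omega(B),$$

and the two factors depend only on the environment in $(-\infty,n/3]$ and $[2n/3,\infty)$, respectively. Applying (7) to the environment gives

$$\widetilde{\mathbf P}(A\cap B)=(1+O(e^{-cn}))\,\widetilde{\mathbf P}(A)\widetilde{\mathbf P}(B),$$

uniformly in $A$ and $B$. By (21), $\psi(n)\le C(e^{-cn}+\sum_{j\ge j_n}\delta_j)$. In view of (17), this is (4) for all large $n$.

Since $\psi$ is nonincreasing, it remains to prove that $\psi(1)<\infty$. This time switch off all active nodes containing $0$. The resulting law $\widetilde{\mathbf P}$ satisfies $\widetilde{\mathbf P}/2\le\mathbf P\le2\widetilde{\mathbf P}$. Let $\chi$ record the two ends of the tile containing $0$, together with the cells of $\mathcal A$ occupied by its coordinates. It takes finitely many values.

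Under $\widetilde{\mathbf P}$, given the ends of this tile, the observations to its left, inside it and to its right are independent. Given also the cells, the coordinates inside the tile are independent. So any $A\in\sigma(X_i;\,i\le0)$ and $B\in\sigma(X_i;\,i\ge1)$ are conditionally independent given $\chi$. Summing over the values $x$ of positive probability, we obtain

$$\widetilde{\mathbf P}(A\cap B)=\sum_x\frac{\widetilde{\mathbf P}(A,\chi=x)\,\widetilde{\mathbf P}(B,\chi=x)}{\widetilde{\mathbf P}(\chi=x)}\le C\,\widetilde{\mathbf P}(A)\widetilde{\mathbf P}(B).$$

Hence $\psi(1)<\infty$, and (4) holds for all $n\ge1$. The sequence is ψ-mixing and satisfies (6), so it generates $Y_b$. □
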